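\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\APG}{APG}
\DeclareMathOperator*{\argmin}{argmin}

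\title{An Optimal Total Complexity for an Inexact Accelerated Proximal Gradient Method without Quadratic Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the minimization of $f(x)+\omega(Ax)$, where $f$ is convex and $L$-smooth and $\omega$ is convex and Lipschitz.
For conic polyhedral $\omega$, Li and Wang used quadratic growth of a dual problem to bound the total number of calls to $\nabla f$ and $\prox_{\lambda\omega^\star}$ by $\bigO(\varepsilon^{-1/2}\ln\varepsilon^{-1})$.
We show that neither polyhedrality nor a growth condition is needed.
Our method has total complexity $\bigO\big(\chi(\sqrt{LR^2/\varepsilon}+\ln^2\varepsilon^{-1})\big)$, where $R$ is the initial distance to a solution and $\chi$ is a condition number of Hoffman type.
The bound holds for every polyhedral $\omega$, every separable $\omega$, and all their sums and linear compositions.
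For separable $\omega$ the number $\chi$ depends on $A$ alone, although the dual problem may satisfy no H\"olderian error bound, even at the solution.
The leading term is optimal for methods that access $A$ by matrix-vector products.
The proof replaces quadratic growth by a lifting property, which is exploited by sweeping the proximal stepsize up and down a geometric scale.
\end{abstract}

\section{Introduction}
The accelerated proximal gradient method (APG) \cite{BT,Nes18} minimizes the sum of a smooth and a nonsmooth convex function to accuracy $\varepsilon$ in $\bigO(\varepsilon^{-1/2})$ iterations.
If the proximal operator must itself be computed by an inner loop, one obtains an inexact method (IAPG), and the relevant cost is the total number of inner iterations.

Li and Wang \cite{LW} bounded this total by $\bigO(\varepsilon^{-1/2}\ln\varepsilon^{-1})$ when the nonsmooth term is a conic polyhedral function of $Ax$.
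Their inner loop is fast because its objective grows quadratically away from its minimizers.
This property is lost for many simple penalties, and for those the general first-order bound is $\bigO(\varepsilon^{-1})$.
We give a variant of IAPG with total complexity $\bigO(\varepsilon^{-1/2})$ on a much larger class, in which the dual objective can be arbitrarily flat.

The word ``optimal'' in the title refers to the leading term of the bound, including its dependence on $\chi$, among the span methods of Section \ref{ssec:lower}.

\subsection{Problem formulation}
The problem is
\begin{align}\label{eq:problem}
\min_{x\in\RR^n}F(x):=f(x)+g(x),\qquad g(x):=\omega(Ax),
\end{align}
where $f$ is convex with an $L$-Lipschitz gradient, $A\in\RR^{m\times n}$, and $\omega$ is convex and $K$-Lipschitz.
The initial point $x_0$ is within distance $R$ of a minimizer.
An \emph{inner iteration} consists of one call to $\prox_{\lambda\omega^\star}$ for some $\lambda>0$, one product with each of $A$ and $A^\top$, and $\bigO(m+n)$ arithmetic operations.
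The \emph{total complexity} is the number of inner iterations plus the number of calls to $\nabla f$.
Our method stores a bounded number of vectors and solves no linear system.

\subsection{Motivations}
Consider signal recovery on a graph with edge set $\mathcal E$:
\begin{align}\label{eq:graph}
\min_{x\in\RR^n}\ f(x)+\sum_{(a,b)\in\mathcal E}\omega_{ab}(x_a-x_b).
\end{align}
The choice $\omega_{ab}=|\cdot|$ is anisotropic total variation, which is conic polyhedral.
Other common choices are $|u-c_{ab}|$, for measured differences $c_{ab}$, and penalties that behave like $|u|^p$ near zero with $1<p<2$.

If the graph has a cycle, then $A^\top$ has a kernel, and along that kernel the dual objective varies only through $\omega^\star$.
For the first choice its growth constant can then be made arbitrarily small by changing the data $c_{ab}$.
For the second, quadratic growth can fail altogether.
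Our bound for \eqref{eq:graph} has a leading term that is the same for all convex Lipschitz edge penalties.

\subsection{Literature reviews}
Schmidt et al.\ \cite{SLB} and Villa et al.\ \cite{VSBV} found error schedules under which IAPG keeps its accelerated outer rate.
The work closest to ours is \cite[Sections 5.2 and 7.2]{LW}.
Let $\theta$ be the Hoffman constant used there, and put $\chi=\theta\|A\|$.
With its constants displayed, their bound is of order $\chi^2\sqrt{LR^2/\varepsilon}\,\ln\varepsilon^{-1}$ for function values.
For stationarity they obtain $\bigO(\varepsilon^{-1}\ln\varepsilon^{-1})$.

For general Lipschitz $\omega$, smoothing \cite{Nes05} and gradient sliding \cite{LO} give the total complexity $\bigO(\sqrt{LR^2/\varepsilon}+K\|A\|R/\varepsilon)$.
This cannot be improved in terms of these parameters \cite{OX}.
Condat et al.\ \cite{CSR} recently proved $\bigO(1/k^2)$ rates for a single-loop method when $\omega$ is smooth, when $A^\top$ is injective, and for linear equality constraints.
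In each case the dual problem is strongly convex on the relevant space.
Other rates faster than $\bigO(1/k)$ rest on error bounds for the primal function \cite{XYLY}, the dual function \cite{WYLN}, or a smoothed gap \cite{Fer}.

In network and integer optimization it is classical that separable convex objectives obey proximity theorems whose constants depend only on the constraint matrix \cite{HS}.
These come from conformal decompositions of vectors \cite{Roc84}, and the algorithms in that area solve linear programs or cancel circuits \cite{HS,KM}.
For linear programs, Cole et al.\ \cite{CHTV} gave a first-order method that is polynomial in the dimension, a circuit measure of the matrix, and $\ln\varepsilon^{-1}$.
We take the proximity argument from this literature.

Several components of our algorithm are also known.
Smoothing around a dual center that is periodically updated appears in \cite{TAFC,WYLN}.
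Our outer loop is a form of the schemes in \cite{LO,MS}.
Geometric cycles of stepsizes go back to alternating direction methods for linear systems \cite{PR}.
What is new, to our knowledge, is the analysis of the two sweeps in Section \ref{sec:inner} and the bounds that follow from it.

\subsection{Our contributions}
Below, $\Lambda$ is a logarithm of the problem data over the accuracy. It is the only place where $K$ appears.
\begin{enumerate}
\item Under a lifting property with constant $\theta$, we reach $\varepsilon$-optimality with
\[
\bigO\big(\sqrt{LR^2/\varepsilon}+\Lambda\big)\ \text{gradient calls and}\
\bigO\big(\chi(\sqrt{LR^2/\varepsilon}+\Lambda^2)\big)\ \text{inner iterations}
\]
(Theorem \ref{thm:main}). For conic polyhedral $\omega$, this replaces the factor $\chi^2\ln\varepsilon^{-1}$ of \cite{LW} by $\chi$ in the leading term.
\item We prove the lifting property for a class that contains all separable and all polyhedral functions (Theorem \ref{thm:class}). It includes instances with no H\"olderian dual error bound. For those, the bound drops from the general $\bigO(\varepsilon^{-1})$ to $\bigO(\varepsilon^{-1/2})$.
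\item On the same class we solve strongly convex problems, including the proximal problem itself, in $\bigO(\ln^2\varepsilon^{-1})$ inner iterations (Corollary \ref{cor:growth}). We also lower the complexity of stationarity to $\bigO(\varepsilon^{-1/2})$ (Theorem \ref{thm:stat}).
\end{enumerate}
These bounds concern a new variant of IAPG. We do not claim them for the algorithm of \cite{LW}.

\textbf{Outline.}
Section \ref{sec:prelim} introduces the lifting property.
Sections \ref{sec:outer} and \ref{sec:inner} analyze the outer and inner loops, and Section \ref{sec:total} combines them.
Section \ref{sec:impl} removes the need to know $\theta$.
Section \ref{sec:examples} contains the examples and the lower bound.

\section{Preliminaries}\label{sec:prelim}
This section fixes notation, states the lifting property, and derives its consequences for a smoothing of $g$.

\subsection{Notations and definitions}
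Norms are Euclidean unless marked otherwise, and $\omega^\star$ is the Fenchel conjugate of $\omega$.
The indicator function of a set $P$ is $\delta_P$.
We write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.
The relation $w\in\partial_\epsilon F(x)$ means that $F(z)\ge F(x)+\langle w,z-x\rangle-\epsilon$ for all $z$.
From here on, constants hidden in $\bigO(\cdot)$ are absolute.

\begin{assumption}[the problem]\label{ass:problem}
The function $f:\RR^n\to\RR$ is convex and $L$-smooth, that is, $\nabla f$ is $L$-Lipschitz, with $L>0$.
The matrix $A$ is nonzero, and $\omega:\RR^m\to\RR$ is convex and $K$-Lipschitz.
The function $F$ has a minimizer $\bar x$. We put $\bar F=F(\bar x)$ and $\bar s=-\nabla f(\bar x)$.
\end{assumption}

\begin{fact}[{\cite[Corollary 13.3.3, Theorem 16.3]{Roc70}, \cite[Theorem 2.1.5]{Nes18}}]\label{fact:basic}
Under Assumption \ref{ass:problem}:
\begin{enumerate}
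\item every $v\in\dom\omega^\star$ has $\|v\|\le K$;
\item $\dom g^\star=A^\top\dom\omega^\star$, and $g^\star(s)=\min\{\omega^\star(v):A^\top v=s\}$ on this set;
\item $\|\nabla f(x)-\nabla f(y)\|^2\le 2LD_f(x,y)$ for all $x,y$.
\end{enumerate}
\end{fact}
Optimality gives $\bar s\in\partial g(\bar x)$, so $g(\bar x)=\langle\bar s,\bar x\rangle-g^\star(\bar s)$. Hence, for all $x$,
\begin{align}\label{eq:bregman}
\tfrac1{2L}\|\nabla f(x)+\bar s\|^2\le D_f(x,\bar x)=f(x)+\langle\bar s,x\rangle-g^\star(\bar s)-\bar F.
\end{align}

All our inner loops run the following version of APG. Appendix \ref{app:apg} gives its steps and the standard proof.

\begin{fact}[APG with a lower model \cite{Nes05,Tse}]\label{fact:apg}
Let $\phi$ be convex and $M$-smooth, let $\rho$ be proper, closed and convex, and let $u_0$ be any point.
With $t$ evaluations of $\nabla\phi$ and $t$ proximal steps on $\rho$, the method $\APG_t(\phi,\rho,u_0)$ computes a point $u^+\in\dom\rho$ and the gradient of an affine function $\ell\le\phi$ such that
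\[
\phi(u^+)+\rho(u^+)\le\ell(u)+\rho(u)+\frac{2M}{t^2}\|u-u_0\|^2\qquad\text{for all }u.
\]
\end{fact}

\subsection{The lifting property}
A dual vector $v$ affects the primal variable only through $A^\top v$.
Its excess measures how far it is from being the cheapest vector with that image.

\begin{definition}[excess and lifting]\label{def:lift}
The \emph{excess} of $v\in\dom\omega^\star$ is
\[
\ex(v):=\omega^\star(v)-g^\star(A^\top v)\ge0.
\]
We call $\theta>0$ a \emph{lifting constant} of $(A,\omega)$ if for all $v\in\dom\omega^\star$ and $s\in\dom g^\star$ there is $v'\in\dom\omega^\star$ with
\[
A^\top v'=s,\qquad\|v'-v\|\le\theta\|s-A^\top v\|,\qquad\ex(v')\le\ex(v).
\]
Such a $v'$ is a \emph{lift of $v$ to $s$}.
\end{definition}

\begin{remark}
An error bound says that a nearly optimal dual vector is close to an optimal one.
Lifting says only that the vector can be moved without making its excess worse.
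A vector of tiny excess may be far from every vector of zero excess.
Lifts are used in proofs and are never computed.
\end{remark}

\begin{assumption}[lifting]\label{ass:lift}
The pair $(A,\omega)$ has a lifting constant $\theta$. After increasing $\theta$ if necessary, $\chi:=\theta\|A\|\ge1$.
\end{assumption}

Assumptions \ref{ass:problem} and \ref{ass:lift} are in force through Section \ref{sec:impl}. We fix
\begin{align}\label{eq:t}
t:=\lceil64\chi\rceil,\qquad\mu_j:=\frac{2^{-j}}{1024L}\quad(j\in\mathbb Z),\qquad\text{so that}\qquad\frac{2M}{t^2}\le\frac{M}{2048\chi^2}.
\end{align}

\subsection{Smoothing around a dual vector}\label{ssec:smooth}
Fix $\hat v\in\dom\omega^\star$ and put $\hat s=A^\top\hat v$. For $\mu>0$ define
\begin{align}\label{eq:h}
h_\mu(x):=\max_v\Big\{\langle Ax,v\rangle-\omega^\star(v)-\frac{\mu}{2\theta^2}\|v-\hat v\|^2\Big\}.
\end{align}
The maximizer is $v=\prox_{(\theta^2/\mu)\omega^\star}(\hat v+(\theta^2/\mu)Ax)$.
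Since the maximized function is $(\mu/\theta^2)$-strongly concave, $h_\mu$ is convex and $(\chi^2/\mu)$-smooth, with $\nabla h_\mu(x)=A^\top v$ \cite{Nes05}.
Thus a gradient of $h_\mu$ costs one inner iteration. By Fact \ref{fact:basic}(i),
\begin{align}\label{eq:sandwich}
g-2\mu K^2/\theta^2\le h_\mu\le g.
\end{align}
Grouping the vectors $v$ in \eqref{eq:h} by their image under $A^\top$ gives
\begin{align}\label{eq:hs}
\begin{split}
h_\mu(x)&=\max_{s\in\dom g^\star}\{\langle x,s\rangle-g^\star(s)-E_\mu(s)\},\\
E_\mu(s)&:=\min\Big\{\ex(v)+\frac{\mu}{2\theta^2}\|v-\hat v\|^2:\ v\in\dom\omega^\star,\ A^\top v=s\Big\},
\end{split}
\end{align}
and the maximum is attained at $s=\nabla h_\mu(x)$. Using a lift of $\hat v$ to $s$, we see that
\begin{align}\label{eq:E}
0\le E_\mu(s)\le\ex(\hat v)+\frac\mu2\|s-\hat s\|^2.
\end{align}

The next lemma shows that a move of the primal point compensates for halving $\mu$, up to an error that will telescope.

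\begin{lemma}[comparison of two smoothing levels]\label{lem:two}
For all $y\in\RR^n$ and $\mu>0$,
\[
\min_p\Big\{h_{\mu/2}(p)-\langle\hat s,p-y\rangle+\frac1{5\mu}\|p-y\|^2\Big\}\le h_\mu(y)+E_{2\mu}(\hat s)-E_{\mu/4}(\hat s).
\]
\end{lemma}
\begin{proof}
Let $s,s'\in\dom g^\star$ and $\nu>0$. Let $v$ attain $E_{2\nu}(s)$, and let $v'$ be a lift of $v$ to $s'$.
Then $\|v'-\hat v\|^2\le2\|v-\hat v\|^2+2\theta^2\|s'-s\|^2$, and so
\[
E_\nu(s')\le E_{2\nu}(s)+\nu\|s'-s\|^2.
\]
In particular, $E_\mu(s)\le E_{2\mu}(\hat s)+\mu\|s-\hat s\|^2$ and $E_{\mu/4}(\hat s)\le E_{\mu/2}(s)+\frac\mu4\|s-\hat s\|^2$.
Put $c=E_{2\mu}(\hat s)-E_{\mu/4}(\hat s)$. Adding the two inequalities yields
\begin{align}\label{eq:two}
E_\mu(s)\le E_{\mu/2}(s)+\frac{5\mu}4\|s-\hat s\|^2+c.
\end{align}
Now let $p$ attain the minimum in the statement, and take $s=\nabla h_{\mu/2}(p)$. Then
\begin{align*}
h_\mu(y)+c&\underset{(1)}\ge\langle y,s\rangle-g^\star(s)-E_{\mu/2}(s)-\frac{5\mu}4\|s-\hat s\|^2\\
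&\underset{(2)}=h_{\mu/2}(p)+\langle y-p,s\rangle-\frac{5\mu}4\|s-\hat s\|^2\\
&\underset{(3)}=h_{\mu/2}(p)-\langle\hat s,p-y\rangle+\frac1{5\mu}\|p-y\|^2.
\end{align*}
Step (1) uses \eqref{eq:hs} and \eqref{eq:two}.
Step (2) holds because $s$ attains the maximum in \eqref{eq:hs} for $h_{\mu/2}(p)$.
Step (3) substitutes the optimality condition $s-\hat s=\frac2{5\mu}(y-p)$.
\end{proof}

\section{Convergence of the outer loop}\label{sec:outer}
The outer loop applies IAPG to $f+h_{\mu_0}$, with $t$ inner iterations per gradient of $f$.
The smoothing level $\mu_0$ does not depend on the target accuracy.
The error caused by smoothing is handled in Section \ref{sec:inner}.

\begin{definition}[outer loop]\label{def:outer}
The inputs are $\hat v\in\dom\omega^\star$, $x^\circ\in\RR^n$ and $N\in\N$.
Put $a_k=k/(4L)$, $S_k=k(k+1)/(8L)$ and $u_0=z_0=x^\circ$. For $k=1,\dots,N$, let
\begin{align*}
y_k&=(S_{k-1}u_{k-1}+a_kz_{k-1})/S_k,\\
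(u_k,\nabla\ell_k)&=\APG_t\big(h_{\mu_0},\ \langle\nabla f(y_k),\cdot\rangle+\tfrac L2\|\cdot-y_k\|^2,\ y_k\big),\\
G_k&=\nabla f(y_k)+\nabla\ell_k,\qquad z_k=z_{k-1}-a_kG_k.
\end{align*}
The output is $u_N$.
\end{definition}

\begin{proposition}[rate of the outer loop]\label{prop:outer}
The output satisfies
\[
f(u_N)+h_{\mu_0}(u_N)-\bar F\le4L\|x^\circ-\bar x\|^2/N^2.
\]
\end{proposition}
\begin{proof}
Put $H=f+h_{\mu_0}$ and $\tilde\ell_k=\ell_k+f(y_k)+\langle\nabla f(y_k),\cdot-y_k\rangle$.
The function $\tilde\ell_k$ is affine with gradient $G_k$, and $\tilde\ell_k\le H\le F$.
For $M=\chi^2/\mu_0$, \eqref{eq:t} gives $2M/t^2\le L/2$.
Smoothness of $f$ and Fact \ref{fact:apg} therefore imply
\[
H(u_k)\le\min_u\{\tilde\ell_k(u)+L\|u-y_k\|^2\}=\tilde\ell_k(y_k)-\|G_k\|^2/(4L).
\]
Since $S_k=S_{k-1}+a_k$, it follows that
\begin{align*}
S_k(H(u_k)-\bar F)-S_{k-1}(H(u_{k-1})-\bar F)
&\underset{(1)}\le a_k\langle G_k,z_{k-1}-\bar x\rangle-\frac{S_k}{4L}\|G_k\|^2\\
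&\underset{(2)}\le\tfrac12\|z_{k-1}-\bar x\|^2-\tfrac12\|z_k-\bar x\|^2.
\end{align*}
Step (1) uses the definition of $y_k$, together with $\tilde\ell_k(u_{k-1})\le H(u_{k-1})$ and $\tilde\ell_k(\bar x)\le\bar F$.
Step (2) uses $a_k^2/2\le S_k/(4L)$.
Summing over $k$ and dividing by $S_N$ proves the claim.
\end{proof}

\section{Convergence of the inner loops without quadratic growth}\label{sec:inner}
Two tasks remain. Before the outer loop we need a center $\hat v$ of small excess, and after it we must pass from $h_{\mu_0}$ back to $g$.
Section \ref{ssec:up} does the first with increasing stepsizes, and Section \ref{ssec:down} does the second with decreasing ones.
Both sweeps have a depth $J\in\N$, and we write
\[
\zeta:=2^{-J}K^2/(L\theta^2).
\]

\subsection{The dual sweep}\label{ssec:up}
\begin{definition}[dual sweep]\label{def:up}
The input is $x\in\RR^n$. Put $b=\nabla f(x)$ and $v_{-1}=\mathbf 0$. For $j=0,\dots,J$, let
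\[
\lambda_j=\frac{2^{j-J}}L,\qquad\phi_j(v)=\frac{\lambda_j}2\|A^\top v+b\|^2-\langle Ax,v\rangle,
\]
and let $v_j$ be the point returned by $\APG_t(\phi_j,\omega^\star,v_{j-1})$. The output is $\hat v=v_J$.
\end{definition}
Up to a constant, $\phi_j+\omega^\star$ is the dual objective of the proximal gradient step at $x$ with stepsize $\lambda_j$.
The first of these problems is easy because $\lambda_0$ is tiny.
The next theorem shows that the error added afterwards is a small fraction of $F(x)-\bar F$, however large $J$ is.

\begin{theorem}[accuracy of the dual sweep]\label{thm:up}
Let $\Delta=F(x)-\bar F$. The output satisfies
\[
\ex(\hat v)\le\frac{\Delta+\zeta}{256},\qquad\|A^\top\hat v-\bar s\|^2\le9L(\Delta+\zeta).
\]
\end{theorem}
\begin{proof}
Define the closed, $\lambda_j$-strongly convex function
\[
\psi_j(s):=\frac{\lambda_j}2\|s+b\|^2+\big[g^\star(s)+g(x)-\langle x,s\rangle\big],
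\]
with minimizer $s_j$ and minimum value $m_j$.
The bracket is nonnegative, $\psi_{j-1}\le\psi_j$, and \eqref{eq:bregman} gives $\psi_J(\bar s)\le\Delta$. Hence
\begin{align}\label{eq:m}
0\le m_0\le m_1\le\dots\le m_J\le\Delta.
\end{align}
For $v\in\dom\omega^\star$ we have $\phi_j(v)+\omega^\star(v)+g(x)=\ex(v)+\psi_j(A^\top v)$, and this function also has minimum value $m_j$.
The optimality gap of $v_j$ is thus
\[
\gamma_j:=\ex(v_j)+r_j,\qquad\text{where }r_j:=\psi_j(A^\top v_j)-m_j\ge0.
\]
The function $\phi_j$ is $\lambda_j\|A\|^2$-smooth, so the coefficient $2M/t^2$ in Fact \ref{fact:apg} is at most $\lambda_j/(2048\theta^2)$.
For $j=0$ we compare with an exact minimizer, whose norm is at most $K$. This gives $\gamma_0\le\zeta/2048$.

For $j\ge1$ we compare with a lift of $v_{j-1}$ to $s_j$. Its optimality gap is at most $\ex(v_{j-1})$, so
\begin{align*}
\gamma_j&\le\ex(v_{j-1})+\frac{\lambda_j}{2048}\|s_j-A^\top v_{j-1}\|^2\\
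&\underset{(1)}\le\ex(v_{j-1})+\frac1{256}\cdot\frac{\lambda_{j-1}}2\Big(\|A^\top v_{j-1}-s_{j-1}\|^2+\|s_j-s_{j-1}\|^2\Big)\\
&\underset{(2)}\le\ex(v_{j-1})+\frac1{256}\big(r_{j-1}+\psi_{j-1}(s_j)-m_{j-1}\big)\\
&\underset{(3)}\le\gamma_{j-1}+\frac{m_j-m_{j-1}}{256}.
\end{align*}
Step (1) uses $\lambda_j=2\lambda_{j-1}$ and $\|u+u'\|^2\le2\|u\|^2+2\|u'\|^2$.
Step (2) applies strong convexity of $\psi_{j-1}$ twice.
Step (3) uses $\psi_{j-1}(s_j)\le\psi_j(s_j)=m_j$.
Summing and using \eqref{eq:m}, we obtain $\ex(\hat v)\le\gamma_J\le(\Delta+\zeta)/256$.

Finally, $\|s+b\|^2\le2L\psi_J(s)$ for every $s$. Therefore
\[
\|A^\top\hat v-\bar s\|^2\le4L\psi_J(A^\top\hat v)+4L\psi_J(\bar s)\le4L(\Delta+\gamma_J)+4L\Delta\le9L(\Delta+\zeta).\qedhere
\]
\end{proof}

\subsection{The primal sweep}\label{ssec:down}
\begin{definition}[primal sweep]\label{def:down}
The inputs are $\hat v\in\dom\omega^\star$ and $y\in\RR^n$. Put $\hat s=A^\top\hat v$ and $w_0=y$. For $j=0,\dots,J-1$, let
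\[
\rho_j(w)=-\langle\hat s,w-w_j\rangle+\frac1{6\mu_j}\|w-w_j\|^2,
\]
and let $w_{j+1}$ be the point returned by $\APG_t(h_{\mu_{j+1}},\rho_j,w_j)$. The output is $x^+=w_J$.
\end{definition}

\begin{theorem}[accuracy of the primal sweep]\label{thm:down}
The output satisfies
\[
F(x^+)\le f(y)+h_{\mu_0}(y)+3\ex(\hat v)+4\mu_0\|\nabla f(y)+\hat s\|^2+\frac\zeta{512}.
\]
\end{theorem}
\begin{proof}
At step $j$ we have $M=2\chi^2/\mu_j$, so $2M/t^2\le1/(1024\mu_j)$.
Since $\frac16+\frac1{1024}\le\frac15$, Fact \ref{fact:apg} and Lemma \ref{lem:two} give
\[
h_{\mu_{j+1}}(w_{j+1})+\rho_j(w_{j+1})\le h_{\mu_j}(w_j)+E_{\mu_{j-1}}(\hat s)-E_{\mu_{j+2}}(\hat s).
\]
We sum over $j$. By \eqref{eq:E}, every $E_\mu(\hat s)$ lies in $[0,\ex(\hat v)]$, so these terms telescope to at most $3\ex(\hat v)$.
Put $d=x^+-y$. Since $\sum_{j\ge0}\mu_j=2\mu_0$, the Cauchy--Schwarz inequality gives $\sum_j\|w_{j+1}-w_j\|^2/\mu_j\ge\|d\|^2/(2\mu_0)$. Hence
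\begin{align}\label{eq:down}
h_{\mu_J}(x^+)\le h_{\mu_0}(y)+3\ex(\hat v)+\langle\hat s,d\rangle-\frac{\|d\|^2}{12\mu_0}.
\end{align}
It follows that
\begin{align*}
F(x^+)&\underset{(1)}\le f(y)+\langle\nabla f(y),d\rangle+\frac L2\|d\|^2+h_{\mu_J}(x^+)+\frac\zeta{512}\\
&\underset{(2)}\le f(y)+h_{\mu_0}(y)+3\ex(\hat v)+\langle\nabla f(y)+\hat s,d\rangle-\frac{\|d\|^2}{16\mu_0}+\frac\zeta{512}.
\end{align*}
Step (1) uses smoothness of $f$ and \eqref{eq:sandwich}. Step (2) uses \eqref{eq:down} and $L/2\le1/(48\mu_0)$.
Maximizing the last expression over $d$ completes the proof.
\end{proof}

\section{Total oracle complexity}\label{sec:total}
Section \ref{ssec:cycle} joins the three routines into a cycle that contracts the optimality gap.
Section \ref{ssec:overall} proves the main theorem, and Section \ref{ssec:stat} treats stationarity.

\subsection{Contraction in one cycle}\label{ssec:cycle}
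\begin{definition}[cycle]\label{def:cycle}
The point $x^+=\mathcal C(x,x^\circ,N,J)$ is computed as follows.
\begin{enumerate}
\item Run the dual sweep at $x$ to obtain $\hat v$.
\item Run $N$ steps of the outer loop from $x^\circ$ with center $\hat v$ to obtain $y$.
\item Run the primal sweep from $y$ with center $\hat v$ to obtain $x^+$.
\end{enumerate}
\end{definition}
A cycle uses $N+1$ gradients of $f$ and $(N+2J+1)t$ inner iterations, plus one product to form $\hat s$.

\begin{proposition}[contraction]\label{prop:cycle}
For every minimizer $\bar x$ of $F$,
\[
F(x^+)-\bar F\le\frac{F(x)-\bar F+\zeta}8+\frac{5L\|x^\circ-\bar x\|^2}{N^2}.
\]
\end{proposition}
\begin{proof}
Put $\Gamma=F(x)-\bar F+\zeta$ and $\eta=4L\|x^\circ-\bar x\|^2/N^2$. We have
\[
\frac{\|\nabla f(y)+\bar s\|^2}{2L}\underset{(1)}\le f(y)+h_{\mu_0}(y)-\bar F+E_{\mu_0}(\bar s)\underset{(2)}\le\eta+\frac\Gamma{256}+\frac{9\Gamma}{2048}\le\eta+\frac\Gamma4.
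\]
Step (1) uses \eqref{eq:bregman}, and \eqref{eq:hs} with $s=\bar s$.
Step (2) uses Proposition \ref{prop:outer}, \eqref{eq:E} and Theorem \ref{thm:up}. Consequently,
\[
\|\nabla f(y)+\hat s\|^2\le2\|\nabla f(y)+\bar s\|^2+2\|\hat s-\bar s\|^2\le4L\eta+19L\Gamma.
\]
Theorem \ref{thm:down} now gives
\[
F(x^+)-\bar F\le\eta+\frac{3\Gamma}{256}+\frac{4\eta+19\Gamma}{256}+\frac\Gamma{512}=\frac{65}{64}\eta+\frac{45}{512}\Gamma\le\frac54\eta+\frac\Gamma8.\qedhere
\]
\end{proof}

\subsection{Overall complexity}\label{ssec:overall}
Let $R>0$ satisfy $\|x_0-\bar x\|\le R$. For $\varepsilon>0$ define
\[
D:=\frac{(LR+K\|A\|)^2}L,\qquad\Lambda:=\Big\lceil\log_2\Big(2+\frac{2D}\varepsilon\Big)\Big\rceil.
\]
The function $g$ is $K\|A\|$-Lipschitz, so $\|\bar s\|\le K\|A\|$ and $F(x_0)-\bar F\le\frac L2R^2+2K\|A\|R$. Since $1/\theta\le\|A\|$,
\begin{align}\label{eq:D}
2^{-J}(F(x_0)-\bar F)+\zeta\le2^{-J}D.
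\end{align}

\begin{theorem}[total complexity]\label{thm:main}
Suppose that Assumptions \ref{ass:problem} and \ref{ass:lift} hold. Given $N,J\in\N$, compute
\[
x_i=\mathcal C\big(x_{i-1},\,x_0,\,\lceil2^{i-J}N\rceil,\,J\big),\qquad i=1,\dots,J.
\]
This takes at most $2(N+J)$ calls to $\nabla f$ and $2\lceil64\chi\rceil(N+J^2+J)$ inner iterations, and
\[
F(x_J)-\bar F\le\frac{10LR^2}{N^2}+2^{-J}D.
\]
In particular, $N=\lceil\sqrt{20LR^2/\varepsilon}\,\rceil$ and $J=\Lambda$ give $F(x_J)-\bar F\le\varepsilon$ with
\[
\bigO\Big(\sqrt{\frac{LR^2}\varepsilon}+\Lambda\Big)\ \text{calls to }\nabla f\quad\text{and}\quad\bigO\Big(\chi\sqrt{\frac{LR^2}\varepsilon}+\chi\Lambda^2\Big)\ \text{inner iterations}.
\]
\end{theorem}
\begin{proof}
The counts follow from $\sum_{i=1}^J\lceil2^{i-J}N\rceil\le2N+J$. Unrolling Proposition \ref{prop:cycle} gives
\[
F(x_J)-\bar F\le8^{-J}(F(x_0)-\bar F)+\frac\zeta7+\frac{5LR^2}{N^2}\sum_{i=1}^J8^{i-J}4^{J-i}.
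\]
The last sum is less than $2$, and \eqref{eq:D} bounds the first two terms.
\end{proof}

If the primal objective grows quadratically, we start each outer loop from the current point. The dual problem still needs no growth condition.

\begin{corollary}[strongly convex and related problems]\label{cor:growth}
Suppose in addition that $F(x)-\bar F\ge\frac\sigma2\dist^2(x\,|\argmin F)$ for all $x$ and some $\sigma>0$.
Then an $\varepsilon$-optimal point is found with total complexity $\bigO\big(\chi(\sqrt{L/\sigma}+\Lambda)\Lambda\big)$.
\end{corollary}
\begin{proof}
Take $J=\Lambda$, $N=\lceil\sqrt{80L/\sigma}\,\rceil$ and $x_i=\mathcal C(x_{i-1},x_{i-1},N,J)$.
Proposition \ref{prop:cycle}, applied with the minimizer nearest to $x_{i-1}$, gives $F(x_i)-\bar F\le\frac14(F(x_{i-1})-\bar F)+\zeta/8$.
By \eqref{eq:D}, the gap after $J$ cycles is at most $2^{-J}D\le\varepsilon$.
\end{proof}

\begin{remark}
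For $f=\frac1{2\lambda}\|\cdot-y\|^2$ we have $\sigma=L$.
So the problem defining $\prox_{\lambda\omega\circ A}(y)$ is solved to accuracy $\varepsilon$ in $\bigO(\chi\Lambda^2)$ inner iterations.
\end{remark}

\subsection{Complexity of stationarity}\label{ssec:stat}
We use the stationarity measure of \cite{LW}.
The next result follows from Theorem \ref{thm:main} by recursive regularization, a technique from \cite{AZ,LOZ}.

\begin{theorem}[stationarity]\label{thm:stat}
Let $\varepsilon,\epsilon>0$, and put
\[
\Lambda':=\ln\Big(2+\frac{LR+K\|A\|}\varepsilon+\frac{(\varepsilon+K\|A\|)^2}{L\epsilon}\Big).
\]
A point $x$ with $\dist(\mathbf 0\,|\,\partial_\epsilon F(x))\le\varepsilon$ is found with total complexity $\bigO\big(\chi(\sqrt{LR/\varepsilon}+\Lambda'^3)\big)$.
\end{theorem}
\begin{proof}
Put $R_i=8^{-i}R$ and $\sigma_i=4^{i-1}\varepsilon/(8R)$. Let $I\ge0$ be the least integer with $LR_I\le\varepsilon/8$.
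Set $F_0=F$ and $p_0=\bar x$. For $i=1,\dots,I$, let
\[
F_i=F_{i-1}+\frac{\sigma_i}2\|\cdot-x_{i-1}\|^2,\qquad p_i=\argmin F_i,
\]
and use Theorem \ref{thm:main}, started at $x_{i-1}$, to find $x_i$ with $F_i(x_i)-F_i(p_i)\le\sigma_iR_i^2/2$.
Strong convexity gives $\|x_i-p_i\|\le R_i$.
We have $p_i=\prox_{F_{i-1}/\sigma_i}(x_{i-1})$, and this firmly nonexpansive map fixes $p_{i-1}$. Hence
\begin{align}\label{eq:firm}
\|x_{i-1}-p_i\|\le R_{i-1},\qquad\|p_i-p_{i-1}\|\le R_{i-1}.
\end{align}
For $i\le I$ we have $LR_{i-1}>\varepsilon/8$, so $\sigma_i<L$ and the smooth part of $F_i$ is $3L$-smooth.
The same inequality shows that the ratio of $D$ to the accuracy at stage $i$ is $\bigO\big((LR/\varepsilon)(1+K\|A\|/\varepsilon)^2\big)$.
Stage $i$ therefore costs $\bigO(\chi(\sqrt{L/\sigma_i}+\Lambda'^2))$. As $I=\bigO(\Lambda')$, the sum is within the claimed bound.

The vector $w=\sum_{i=1}^I\sigma_i(x_{i-1}-p_I)$ lies in $\partial F(p_I)$.
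By \eqref{eq:firm}, $\|w\|\le\frac87\sum_i\sigma_iR_{i-1}\le\frac27\varepsilon$.
The map $T(x)=\prox_{g/L}(x-\nabla f(x)/L)$ is nonexpansive.
Also $p_I=\prox_{g/L}(p_I+(w-\nabla f(p_I))/L)$, so $\|T(p_I)-p_I\|\le\|w\|/L$. Thus $q=T(x_I)$ satisfies
\[
L\|q-x_I\|\le2LR_I+\|w\|\le\varepsilon.
\]
Put $s=L(x_I-q)-\nabla f(x_I)\in\partial g(q)$ and $w'=s+\nabla f(q)\in\partial F(q)$.
The function $\frac L2\|\cdot\|^2-f$ is convex and $L$-smooth, so $\|w'\|\le L\|x_I-q\|\le\varepsilon$.

The point $q$ minimizes $Q=\langle\nabla f(x_I),\cdot\rangle+\frac L2\|\cdot-x_I\|^2+g$.
Corollary \ref{cor:growth}, started at $x_I$, finds $x$ with $Q(x)-Q(q)\le\epsilon$ at cost $\bigO(\chi\Lambda'^2)$. Then
\[
F(x)-F(q)-\langle w',x-q\rangle\le\tfrac L2\|x-q\|^2+g(x)-g(q)-\langle s,x-q\rangle=Q(x)-Q(q)\le\epsilon.
\]
Together with $w'\in\partial F(q)$, this gives $w'\in\partial_\epsilon F(x)$.
\end{proof}

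\section{Implementation with unknown constants}\label{sec:impl}
Hoffman constants are hard to compute, and the method of \cite{LW} does not need one as input.
Our method can also do without it, at the price of a factor independent of $\varepsilon$.

Given a budget $W\in\N$, put $N^{(i)}=\lfloor W/(2^i(i+1)^2)\rfloor$.
For each $i\ge0$ with $N^{(i)}\ge1$, run the method of Theorem \ref{thm:main} with the guess $\theta=2^i/\|A\|$, with $N=N^{(i)}$, and with $J=\lceil\sqrt N\rceil$.
Return the output with the smallest value of $F$.
The only problem constants used are $L$ and $\|A\|$.

\begin{proposition}[unknown $\theta$, $R$ and $K$]\label{prop:unknown}
This procedure has total complexity $\bigO(W)$.
There is an absolute constant $c$ such that its output is $\varepsilon$-optimal whenever $W\ge c\,\chi\ln^2(2\chi)\big(\sqrt{LR^2/\varepsilon}+\Lambda^2\big)$.
\end{proposition}
\begin{proof}
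Run $i$ is well defined even if its guess is wrong. It costs $\bigO(2^iN^{(i)})=\bigO(W/(i+1)^2)$.
For $i=\lceil\log_2\chi\rceil$ the guess is a lifting constant.
If $c$ is large enough, this run has $N\ge\sqrt{20LR^2/\varepsilon}$ and $J\ge\Lambda$, so Theorem \ref{thm:main} applies.
\end{proof}
Taking $W=1,2,4,\dots$ removes the need to fix $\varepsilon$ in advance.

\section{Examples where the lifting property holds}\label{sec:examples}
Section \ref{ssec:conformal} recalls a proximity lemma.
Section \ref{ssec:class} uses it to verify Assumption \ref{ass:lift}, and Section \ref{ssec:lower} gives a matching lower bound.

\subsection{A proximity lemma}\label{ssec:conformal}
For a nonzero matrix $Z$, let $\vartheta(Z)$ be the largest value of $1/\sigma_{\min}(Z_S)$, where $Z_S$ ranges over the submatrices formed by nonempty sets of linearly independent columns.
Constants of this type are familiar from weighted least squares \cite{Ste}.
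The following lemma is a form of the conformal decomposition argument of \cite{HS,Roc84}.

\begin{lemma}[short conformal vectors]\label{lem:conformal}
For every vector $e$ there is $d$ such that $Zd=Ze$, $\|d\|\le\vartheta(Z)\|Ze\|$, and each $d_i$ lies between $0$ and $e_i$.
\end{lemma}
\begin{proof}
After changing the signs of some columns, we may assume that $e\ge0$.
Let $d$ minimize $\sum_id_i$ subject to $0\le d\le e$ and $Zd=Ze$.
Consider the polyhedron
\[
Y=\{z\ge0:\ Zz=Ze,\ z_i=0\text{ whenever }d_i=0\}.
\]
If $Y$ had a nonzero recession direction, subtracting a small multiple of it from $d$ would contradict minimality.
So $d$ is a convex combination of the vertices of $Y$.
The support of a vertex indexes linearly independent columns, so its norm is at most $\vartheta(Z)\|Ze\|$.
\end{proof}

\subsection{Separable, polyhedral and monotropic regularizers}\label{ssec:class}
We name the following class after the monotropic programs of \cite{Roc84}.

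\begin{definition}[monotropic function]\label{def:mono}
A Lipschitz convex function $\omega$ is \emph{monotropic} if there are matrices $B,C$ and proper closed convex functions $\varphi_i$ on $\RR$ such that
\[
\omega^\star(v)=\min\Big\{\sum_i\varphi_i(p_i):\ Bp=v,\ Cp=\mathbf 0\Big\},
\]
where the minimum is attained for every $v\in\dom\omega^\star$.
\end{definition}

\begin{example}
Separable functions are monotropic with $B=I$ and $C=0$.
A polyhedral function $\omega(u)=\max_{i\le k}(\langle w_i,u\rangle-b_i)$ is monotropic with $B=[w_1\cdots w_k\ \mathbf 0]$, $C=(1,\dots,1,-1)$, $\varphi_i(p)=b_ip+\delta_{\RR_+}(p)$ and $\varphi_{k+1}=\delta_{\{1\}}$.
Piecewise linear-quadratic penalties with $\omega^\star(v)=\frac12\|Qv\|^2+\delta_{\{Uv\le c\}}(v)$, where the constraint set is a polytope, are covered by $p=(v,Qv,Uv)$.
The class is closed under sums and under composition with linear maps, by the formulas for the corresponding conjugates \cite[Theorems 16.3 and 16.4]{Roc70}.
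\end{example}

\begin{theorem}[lifting constants]\label{thm:class}
Let $\omega$ be convex and Lipschitz, and let $A\neq0$.
\begin{enumerate}
\item If $\omega$ is monotropic, then $(A,\omega)$ has a lifting constant that depends on $A,B,C$ and not on the functions $\varphi_i$. If $A^\top B\ne0$, one can take $\theta=\|B\|\vartheta(Z)$ with $Z=\begin{pmatrix}A^\top B\\C\end{pmatrix}$.
\item If $\omega$ is separable, then $\vartheta(A^\top)$ is a lifting constant.
\item If $\omega$ is conic polyhedral, so that $\omega^\star=\delta_P$ for a polytope $P$, then the Hoffman constant used in \cite[Section 7]{LW} is a lifting constant.
\end{enumerate}
Hence all results of Sections \ref{sec:total} and \ref{sec:impl} apply in these cases.
\end{theorem}
\begin{proof}
We prove (i). If $A^\top B=0$, then $\dom g^\star=\{\mathbf 0\}$ and $v'=v$ is always a lift.
Otherwise, let $v\in\dom\omega^\star$ and $s\in\dom g^\star$.
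Choose $v^s$ with $A^\top v^s=s$ and $\omega^\star(v^s)=g^\star(s)$.
Let $p$ and $p'$ attain the minimum in Definition \ref{def:mono} for $v$ and $v^s$.
Apply Lemma \ref{lem:conformal} to $e=p'-p$, for which $Ze=(s-A^\top v,\mathbf 0)$, and put $v'=v+Bd$. Then
\[
Cd=\mathbf 0,\qquad A^\top v'=s,\qquad\|v'-v\|\le\|B\|\vartheta(Z)\|s-A^\top v\|.
\]
Moreover,
\begin{align*}
\omega^\star(v')+g^\star(A^\top v)&\underset{(1)}\le\omega^\star(v+Bd)+\omega^\star(v^s-Bd)\\
&\underset{(2)}\le\sum_i\big[\varphi_i(p_i+d_i)+\varphi_i(p_i'-d_i)\big]\\
&\underset{(3)}\le\sum_i\big[\varphi_i(p_i)+\varphi_i(p_i')\big]=\omega^\star(v)+g^\star(s).
\end{align*}
Step (1) holds because $A^\top(v^s-Bd)=A^\top v$. Step (2) uses $Cd=\mathbf 0$.
For step (3), write $d_i=\alpha_i(p_i'-p_i)$ with $\alpha_i\in[0,1]$ and apply convexity of $\varphi_i$ to both terms.
The resulting inequality says that $v'\in\dom\omega^\star$ and $\ex(v')\le\ex(v)$.

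Item (ii) is the case $B=I$, $C=0$.
In (iii) the excess vanishes on $P$.
The Hoffman constant $\theta$ of the system $\{v'\in P:A^\top v'=s\}$ does not depend on $s$, and it bounds the distance from any $v\in P$ to this set by $\theta\|A^\top v-s\|$ \cite{Hof}. This is the lifting property.
\end{proof}

\begin{example}[graphs]\label{ex:graph}
Let $A$ be the difference operator in \eqref{eq:graph}, and let each component of the graph have at most $n_0$ vertices.
Linearly independent columns of $A^\top$ form a forest.
If $v$ is supported on one tree, then every entry of $v$ is at most $\frac12\|A^\top v\|_1\le\frac12\sqrt{n_0}\|A^\top v\|$ in absolute value.
Each tree has fewer than $n_0$ edges, and distinct trees share no vertex. Hence $\vartheta(A^\top)\le n_0/2$.
So $n_0/2$ is a lifting constant for all convex Lipschitz edge penalties.
\end{example}

\begin{example}[no error bound]\label{ex:flat}
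Let $A=(1,1)^\top$, $f(x)=x^2/2$ and $\omega^\star(v)=\varphi(v_1)+\varphi(v_2)$.
Here $\varphi$ is the convex function with $\varphi(0)=0$, $\varphi(a)=e^{-1/|a|}$ for $0<|a|\le1/2$, and $\varphi(a)=\infty$ otherwise.
Then $\bar x=0$, and the dual objective of the proximal gradient step at $\bar x$ is
\[
\frac\lambda2(v_1+v_2)^2+\varphi(v_1)+\varphi(v_2).
\]
For $\lambda=1$ this is also the dual objective of \eqref{eq:problem}.
Its only minimizer is $\mathbf 0$, and its value at $(a,-a)$ is $2e^{-1/|a|}$.
It therefore dominates no function $\kappa\|v\|^q$ with $\kappa,q>0$ on any neighborhood of $\mathbf 0$.
Nevertheless, our results apply with $\theta=1$ and $\chi=\sqrt2$.
\end{example}

Because $K$ enters only through a logarithm, the results extend to separable functions that are not Lipschitz, such as those describing linear inequality constraints.

\begin{corollary}[extended-valued separable functions]\label{cor:extended}
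Let $\omega$ be separable, proper, closed and convex.
Suppose that $\nabla f(\bar x)+A^\top\bar v=\mathbf 0$ for some $\bar v\in\partial\omega(A\bar x)$, and let $\beta>2\|\bar v\|_\infty$.
Within the complexity of Theorem \ref{thm:main} for $\theta=\vartheta(A^\top)$ and $K=\beta\sqrt m$, one finds $x$ for which some $u$ satisfies
\[
|f(x)+\omega(u)-\bar F|\le\varepsilon,\qquad\|Ax-u\|_1\le2\varepsilon/\beta.
\]
\end{corollary}
\begin{proof}
Define $\tilde\omega$ by $\tilde\omega^\star=\omega^\star+\delta_{[-\beta,\beta]^m}$.
It is separable and $\beta\sqrt m$-Lipschitz, and $\prox_{\lambda\tilde\omega^\star}$ is $\prox_{\lambda\omega^\star}$ followed by clipping to the box.
Since $\bar v$ is interior to the box, $\tilde\omega(z)=\min_u\{\omega(u)+\beta\|z-u\|_1\}$.
The subgradient inequalities at $\bar x$ give, for all $x$ and $u$,
\[
f(x)+\omega(u)\ge\bar F+\langle\bar v,u-Ax\rangle\ge\bar F-\tfrac\beta2\|Ax-u\|_1.
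\]
Thus $\bar x$ minimizes $f+\tilde\omega\circ A$, with value $\bar F$.
Theorem \ref{thm:main} yields $x$ such that $f(x)+\omega(u)+\beta\|Ax-u\|_1\le\bar F+\varepsilon$ for some $u$.
The two inequalities together prove the claim.
\end{proof}

\subsection{An example where the bound is attained}\label{ssec:lower}
A \emph{span method} starts from the zero vectors of $\RR^n$ and $\RR^m$.
It creates new vectors by taking linear combinations of earlier ones and by applying $\nabla f$, $A$, $A^\top$ or $\prox_{\lambda\omega^\star}$ to them.
Our method with $x_0=\mathbf 0$ is of this kind.
The following instance adapts the constructions for distributed optimization in \cite{AS,SBBLM}.

\begin{proposition}[lower bound]\label{prop:lower}
Let $L,R>0$, and let $k\ge1$ and $q\ge2$ be integers.
There is an instance with $\omega$ a multiple of $\|\cdot\|_1$, $\|\bar x\|=R$ and $\chi\le3k$ that has the following property.
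Every point $x$ produced by a span method with at most $k(q-1)$ products by $A^\top$ satisfies $F(x)-\bar F\ge LR^2/(48q^2)$.
\end{proposition}
\begin{proof}
The variables are $x_{a,i}$, for positions $1\le a\le3k$ and layers $1\le i\le q$.
Let $(Ax)_{a,i}=x_{a+1,i}-x_{a,i}$ for $a<3k$. Then $\|A\|\le2$, and Example \ref{ex:graph} gives $\chi\le3k$.
Let $V_i$ consist of the first $k$ positions if $i$ is odd, and of the last $k$ if $i$ is even.
Put $c=R/\sqrt{3kq}$, read $x_{a,0}$ as $c$, and define
\[
f(x)=\frac L4\sum_{i=1}^q\sum_{a\in V_i}(x_{a,i}-x_{a,i-1})^2,\qquad\omega=\frac{LR^2}{24cq^2}\|\cdot\|_1.
\]
Each variable occurs in at most one square, so $f$ is $L$-smooth.
The vector with all entries $c$ is a minimizer of norm $R$, and $\bar F=0$.

The map $\prox_{\lambda\omega^\star}$ clips entries, so it does not enlarge supports.
A product by $A^\top$ extends the union of the primal supports by at most one position within each layer.
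A gradient call creates entries at the positions $V_1$ of layer $1$, and it links layers $i-1$ and $i$ only at positions in $V_i$.
Reaching layer $q$ therefore takes $q-1$ crossings between the first and last $k$ positions, each needing more than $k$ products.
Hence layer $q$ of $x$ is zero.

Put $\xi_i=\min_{a\in V_i}|x_{a,i}-x_{a,i-1}|$. Following a path through the minimizing positions gives $c\le\sum_i\xi_i+\|Ax\|_1$.
If $\|Ax\|_1\ge c/2$, then $\omega(Ax)\ge LR^2/(48q^2)$.
Otherwise $f(x)\ge\frac{Lk}{4q}(\sum_i\xi_i)^2\ge\frac{Lkc^2}{16q}=LR^2/(48q^2)$.
\end{proof}
Taking $k$ of order $\chi$ and $q$ of order $\sqrt{LR^2/\varepsilon}$ shows that the leading term of Theorem \ref{thm:main} cannot be lowered for span methods, already on the conic polyhedral class.

\section{Conclusions and future works}
We replaced dual quadratic growth by a lifting property and obtained the optimal leading term $\chi\sqrt{LR^2/\varepsilon}$ for the total complexity.
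For separable regularizers this term depends on the matrix and not on the regularizer.
Our results are theoretical. The numerical constants were not optimized, and we report no experiments.
We leave the following questions open.
\begin{enumerate}
\item Can the additive term $\chi\Lambda^2$ be reduced to $\chi\Lambda$?
\item Can the factor $\ln^2(2\chi)$ in Proposition \ref{prop:unknown} be removed, and can a line search replace the knowledge of $L$?
\item Theorem \ref{thm:class} does not cover sums of Euclidean norms, such as isotropic total variation. Is there a useful weaker form of lifting for them?
\end{enumerate}

\appendix
\section{The accelerated subroutine}\label{app:apg}
\begin{proof}[Proof of Fact \ref{fact:apg}]
Put $a_k=k/(2M)$, $S_k=k(k+1)/(4M)$ and $z_0=u_0$. For $k=1,\dots,t$, compute
\begin{gather*}
y_k=\frac{S_{k-1}u_{k-1}+a_kz_{k-1}}{S_k},\qquad z_k=\prox_{S_k\rho}\Big(u_0-\sum_{i\le k}a_i\nabla\phi(y_i)\Big),\\
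u_k=\frac{S_{k-1}u_{k-1}+a_kz_k}{S_k}.
\end{gather*}
Let $l_k\le\phi$ be the linearization of $\phi$ at $y_k$.
Then $z_k$ minimizes the $1$-strongly convex function $\Theta_k=\frac12\|\cdot-u_0\|^2+\sum_{i\le k}a_i(l_i+\rho)$.
We claim that $\min\Theta_k\ge S_k(\phi+\rho)(u_k)$, where the right side is read as $0$ for $k=0$. By induction,
\begin{align*}
\min\Theta_k&\ge S_{k-1}(\phi+\rho)(u_{k-1})+\tfrac12\|z_k-z_{k-1}\|^2+a_k(l_k+\rho)(z_k)\\
&\underset{(1)}\ge S_k(l_k+\rho)(u_k)+\frac{S_k^2}{2a_k^2}\|u_k-y_k\|^2\underset{(2)}\ge S_k(\phi+\rho)(u_k).
\end{align*}
Step (1) uses $l_k\le\phi$ and convexity. Step (2) uses $S_k\ge Ma_k^2$ and smoothness of $\phi$.
Return $u^+=u_t$ and the gradient of $\ell=S_t^{-1}\sum_{i\le t}a_il_i$.
Dividing the claim for $k=t$ by $S_t\ge t^2/(4M)$ gives the stated inequality.
\end{proof}

\end{document}
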